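# A Phase Transition in the Complexity of D.C. Branch and Bound for Random Single Facility Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single facility location problem is studied for $n$ users placed independently and uniformly in a square. Attractions and repulsions are i.i.d. smooth, convex, decreasing functions of Euclidean distance, and at least a fixed fraction of the users repel. Let $k$ be the number of attracting users minus the number of repelling users. For a tolerance $\varepsilon\le |k|+\sqrt n$ bounded away from zero, put $\ell=1+\log((|k|+\sqrt n)/\varepsilon)$. The number of iterations of the d.c. algorithm of Tuy, Al-Khayyal and Zhou, run with bisections, is determined up to constant factors, with probability arbitrarily close to one. It is $n\ell/(|k|+\sqrt{n\ell})$ if the optimum lies away from the boundary, and $n/(|k|+\sqrt n)$ otherwise. For fixed $\varepsilon$ the peak is $\sqrt{n\log n}$. No method that knows the first convex component of their decomposition only through its values and subgradients does better in order. An explicit recentred decomposition reduces the count to $O(\log^2 n)$.

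**Key words:** Facility location, d.c. optimization, branch and bound, average-case complexity, phase transition.

## 1. Introduction

Weber's problem ceases to be convex once some users want the facility far away. Chen *et al.* [7] solved it globally by writing the objective as a difference of convex (d.c.) functions. Tuy, Al-Khayyal and Zhou [15] then gave a triangular branch and bound method for general attraction and repulsion functions, and proved that it converges. Triangular branching with d.c. bounds is now a standard tool in continuous location [5, 11].

The experiments in [15] show a pattern that convergence theory does not explain. When the proportion of repelling users is fixed and different from one half, the number of iterations hardly depends on $n$. As the proportion approaches one half the count rises sharply, at one half it grows with $n$, and beyond one half it collapses. How high is this peak? Is it caused by the branching rule, by the decomposition, or by the problem itself?

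Analyses of the cluster effect [12, 17] count the boxes near a minimizer in terms of a given Hessian. For Lipschitz optimization, Hansen, Jaumard and Lu [13] and Bachoc, Cesari and Gerchinovitz [2] express the cost of certifying an optimum by an integral of the inverse optimality gap; see also [18]. Neither approach evaluates the cost for a random objective. Average-case bounds for branch and bound are known for random integer programs [9], but we know of none for the model of [15].

We analyze that model for smooth attraction functions and tolerances bounded away from zero; the precise assumptions are in Section 2. Theorem 1 gives the exact order of the iteration count of the bisection version of the algorithm, uniformly across the transition. The same order is a lower bound for every method that uses only convexity, values and subgradients of the first convex component. In particular, no subdivision rule removes the peak. Theorem 2 shows that in the window $k=O(\sqrt n)$ the optimum can fall anywhere in the square. Theorem 3 shows that a different decomposition, built from the distribution of the users, lowers the count from as much as $\sqrt{n\log n}$ to $O(\log^2 n)$.

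The main difficulty is to find the curvature of the objective at its *global* optimum. The Hessian of the Euclidean norm just fails to be square integrable in the plane, so the users at each dyadic distance from a point contribute equally to the curvature there. At a global optimum, the partial sums of these contributions must stay close to the cone of semidefinite matrices. Since the Hessian of the norm has rank one, the determinant of the partial sums is a martingale, and this gives the required estimate. Decomposition into annuli and barrier events are borrowed from the theory of log-correlated fields [1, 4]. The use of a harmonic function for a walk in a cone follows the idea of [8].

Section 2 defines the model. Section 3 reduces the iteration count to an integral, and Section 4 estimates the set of nearly optimal locations. The main theorems are proved in Section 5 and compared with the published experiments in Section 6. Section 7 treats the recentred decomposition. The random walk estimate is proved in the Appendix.

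## 2. The Random Location Problem

Let $M=[0,1]^2$, with centre $o$, and let $M'$ be the set of points within distance $1$ of $M$. For $x\in M$ put $\rho_\nu(x)=\min(x_\nu,1-x_\nu)$ and $\rho(x)=\min(\rho_1(x),\rho_2(x))$. We write $|\cdot|$ for the Euclidean and operator norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

The users are divided into fixed sets $J_1$ (attracting) and $J_2$ (repelling), of sizes $n^+$ and $n^-$. Let $\sigma_j=1$ on $J_1$ and $\sigma_j=-1$ on $J_2$. The problem is
$$F^*=\max_{x\in M}F(x),\qquad F(x)=\sum_{j=1}^n\sigma_jq_j(|x-a^j|).$$
Put
$$k=n^+-n^-,\qquad \lambda=\frac{k}{\sqrt n},\qquad \ell=1+\log\frac{|k|+\sqrt n}{\varepsilon}.$$
We assume throughout that, for a constant $B$:

- **(A1)** The pairs $(a^j,q_j)$ are i.i.d., and $a^j$ is uniform on $M$ and independent of $q_j$.
- **(A2)** Each $q_j:R_+\to R$ is convex, nonincreasing and $C^3$. On $[0,3]$ its first three derivatives are bounded by $B$ in absolute value, and $\mathbb Eq_j'\le-1/B$.
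- **(A3)** $n^-\ge n/B$ and $1/B\le\varepsilon\le|k|+\sqrt n$.

The families $q_j(t)=\alpha_j-w_jt$ and $q_j(t)=w_je^{-\theta_jt}$, sampled as in [15], satisfy (A2).

Fix a failure probability $\delta>0$. The letters $c,C$ denote positive constants depending only on $\delta$, $B$ and the law of $q_j$. We always take $n$ large in terms of these data.

From now on $w_j=-q_j'(0)$ and $g_j(x)=q_j(|x-a^j|)+w_j|x-a^j|$. The function $g_j$ is convex [15, Lemma 1]. The decomposition of [15], with its smallest admissible constants, is $F=G-H$, where
$$G=\sum_{J_1}g_j+\sum_{J_2}w_j|\cdot-a^j|,\qquad H=\sum_{J_2}g_j+\sum_{J_1}w_j|\cdot-a^j|.\tag{1}$$

We also use a normalized cost. Let $\varphi_j=q_j(0)-q_j$, $\varphi=\mathbb E\varphi_j$, and
$$Y(x)=n^{-1/2}\sum_j\sigma_j\varphi_j(|x-a^j|),\qquad m(x)=\int_M\varphi(|x-a|)\,da .$$
Then $\mathbb EY=\lambda m$. The optimality gap is $\Gamma=F^*-F$, and $\gamma=\Gamma/\sqrt n=Y-\min_MY$.

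Fix a smooth function $\chi$ equal to $1$ on $[0,1/16]$ and to $0$ beyond $1/8$. Put
$$\kappa(z)=\chi(|z|)|z|,\qquad f_j(x)=\varphi_j(|x-a^j|)-w_j\kappa(x-a^j).$$
Since $q_j(t)+w_jt$ has zero derivative at $0$, the Hessians of $g_j$ and $f_j$ are uniformly bounded and Lipschitz on $M'$. Let $u_j=(x-a^j)/|x-a^j|$, and consider
$$\nabla g_j,\quad\nabla^2g_j,\quad\nabla^2f_j,\quad w_ju_j,\quad w_j(\mathrm{Id}-u_ju_j^T),\quad \mathbf 1\{|x-a^j|\le t\}.$$
As $x\in M'$ and $t\ge0$ vary, these form uniformly bounded classes with polynomial $L^2$ bracketing numbers. For $u_j$, this is because $|u_j(x)-u_j(y)|\le2\min(1,|x-y|/|x-a^j|)$.

By the bracketing maximal inequality [16, Theorem 2.14.2], there is an event $\Omega$ of probability at least $1-\delta/2$ on which the sums of these quantities over $J_1$, and over $J_2$, are uniformly within $C\sqrt n$ of their means. We may assume that no user lies at a corner of $M$.

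**LEMMA 1.** *There is a constant $\lambda_0\ge1$ such that the following hold on $\Omega$.*

*(a) $|\nabla Y-\lambda\nabla m|\le C$ on $M$, except at the users. Hence $F$ is Lipschitz on $M$ with constant $C(|k|+\sqrt n)$, and $|\lambda||x-o|\le C(1+|\nabla Y(x)|)$.*

*(b) If $\lambda\ge\lambda_0$, then $\Gamma(x)\ge ck$ whenever $\rho(x)\le1/4$, and every optimum is within $C/\lambda$ of $o$.*

*(c) If $\lambda\le-\lambda_0$, then $\Gamma(x)$ is at least $c|k|$ times the distance from $x$ to the nearest corner. For each corner $v$ and each $x\in M$, $\langle\nabla F(v),x-v\rangle\le-c|k||x-v|$.*

*(d) $G(x)-cn|x|^2$ is convex on $M$.*

*Proof.* We have
$$\partial_1m(x)=\int_0^1\big[\varphi(|x-(0,t)|)-\varphi(|x-(1,t)|)\big]\,dt .$$
The squares of the two distances differ by $2x_1-1$, and $\varphi'\ge1/B$. So $\partial_\nu m$ has the sign of $x_\nu-\frac12$ and has magnitude at least $c|x_\nu-\frac12|$. Together with the definition of $\Omega$, this gives (a).

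For large $\lambda_0$, integrating (a) along segments from $o$ gives (b). Evaluating it at the corners, and integrating it along segments from the nearest corner, gives (c).

Away from the users, $\nabla^2G\succeq2^{-1/2}\sum_{J_2}w_j(\mathrm{Id}-u_ju_j^T)\succeq(cn^--C\sqrt n)\mathrm{Id}$. The singularities at the users are convex, so (d) follows. □

## 3. The Algorithm and the Gap Integral

We use the algorithm of [15] with a bisection at every step, which is one of its admissible rules. It maintains a partition of $M$ into triangles, an incumbent value, and a maximum $L$ of supporting planes of $H$. For a triangle $S$, let $G_S$ be the affine function equal to $G$ at the vertices of $S$.

**Algorithm**

*Step 0.* Cut $M$ along a diagonal. Let $L$ be a supporting plane of $H$ at a point of $M$.

*Step 1.* For each new triangle $S$, compute $\alpha(S)=\max_S(G_S-L)$ and a maximizer $x(S)$. Update the incumbent with $F(x(S))$.

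*Step 2.* Select a triangle $S$ with the largest $\alpha(S)$. Stop if $\alpha(S)$ exceeds the incumbent by at most $\varepsilon$.

*Step 3.* Include in $L$ a supporting plane of $H$ at $x(S)$. Bisect the longest side of $S$ and return to Step 1.

Let $N$ be the number of iterations. Every triangle is right isosceles, so one of diameter $h$ has area $h^2/4$.

For a finite set $V\subset R^2$, let $G_V$ be the largest convex function that agrees with $G$ on $V$. Call $V$ a *certificate* if $G_V-H\le F^*+\varepsilon$ on $M$, and let $N^*$ be the smallest size of a certificate.

Values and subgradients of $G$ on $V$ are also values and subgradients of $G_V$. Therefore any method that proves $\varepsilon$-optimality from such data and the convexity of $G$ must evaluate $G$ at least $N^*$ times, even if it knows $H$ completely. This applies to the algorithm of [15] with any subdivision rule, and to outer approximation of the epigraph of $H$. The vertices produced by the algorithm above form a certificate, so $N^*\le N+3$.

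In analogy with [2, 13], define
$$I=\int_M\frac{dx}{\Gamma(x)+\varepsilon}.$$
By Lemma 1(a) and (A3), on $\Omega$ we have
$$I\ge c/(|k|+\sqrt n).\tag{2}$$

**LEMMA 2.** *If $G(x)-\mu|x|^2$ is convex on $M$, then $N^*\ge c\mu I$, with $c$ an absolute constant.*

*Proof.* Let $V$ be a certificate. The function $G_V$ is affine on the cells of a triangulation with at most $3|V|$ edges. Intersect the cells with $M$. The vertices of the resulting polygons, at most $7|V|+4$ in number, again form a certificate. So we may assume $V\subset M$.

Let $Q(x)=|x|^2$. Then
$$\mu(Q_V-Q)\le G_V-G\le\Gamma+\varepsilon .$$
The function $Q_V$ interpolates $Q$ on a Delaunay triangulation of $V$, which has at most $2|V|$ triangles. On a triangle with area $a$, sides $e_{12},e_{13},e_{23}$ and barycentric coordinates $t_i$,
$$Q_V-Q=\sum_{i<l}t_it_le_{il}^2\ge3(t_1t_2t_3)^{2/3}(e_{12}e_{13}e_{23})^{2/3}\ge6a\,(t_1t_2t_3)^{2/3}.$$
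The last step uses that the product of any two sides is at least $2a$. Since $(t_1t_2t_3)^{-2/3}$ is integrable on the simplex, each triangle contributes at most an absolute constant to $\int(Q_V-Q)^{-1}$. Hence $\mu I\le C|V|$. □

For the upper bound we allow any decomposition $F=G-H$ that is convex on $M'$. Say that it has *curvature at most $K$* if
$$G(x)-G(y)-\langle\pi,x-y\rangle\le Kh^2\tag{3}$$
whenever $y\in M$, $x\in M'$, $\pi\in\partial G(y)$, $|x-y|\le h$ and $h\ge h_0:=\sqrt{\varepsilon/(3K)}$, and if the same holds for $H$.

**LEMMA 3.** *Suppose that $\Omega$ holds and the curvature is at most $K$, where $K\ge|k|+\sqrt n$. Put $h_1=c_1(|k|+\sqrt n)/K$, where $c_1$ is any sufficiently small constant. Every bisected triangle $S$, of diameter $h$, satisfies*
$$h>h_0,\qquad\Gamma(x(S))\le3Kh^2.\tag{4}$$
*Call it exceptional if $\rho(x(S))<h<h_1$. At most $CKI$ bisected triangles are not exceptional. If $\lambda\ge\lambda_0$, none is exceptional. If $\lambda\le-\lambda_0$, each exceptional triangle has a corner of $M$ as a vertex.*

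*Proof.* When $\alpha(S)$ is computed, $L$ supports $H$ at a point within $\sqrt2h$ of every point of $S$. By (3),
$$\alpha(S)\le F(x(S))+3K\max(h,h_0)^2.$$
A bisected triangle has $\alpha(S)>F(x(S))+\varepsilon$ and $\alpha(S)\ge F^*$. This proves (4).

Write $y=x(S)$. If $h\ge h_1$, Lemma 1(a) gives $\Gamma\le CKh^2$ on $S$. If $\rho(y)\ge h$, the same holds, because for $|z|\le h$,
$$\Gamma(y+z)\le\Gamma(y+z)+\Gamma(y-z)\le2\Gamma(y)+2Kh^2 .$$
So the nonexceptional triangles containing a generic point $x$ satisfy $h^{-2}\le CK/(\Gamma(x)+\varepsilon)$. Their diameters are distinct terms of a geometric progression. The total number of nonexceptional triangles is therefore
$$\int_M\sum_{S\ni x}4h_S^{-2}\,dx\le CKI .$$

Now let $h<h_1$. If $\lambda\ge\lambda_0$, then (4) gives $\Gamma(y)\le12c_1^2k$, so $\rho(y)>1/4>h$ by Lemma 1(b). If $\lambda\le-\lambda_0$, Lemma 1(c) puts $y$ within $Cc_1h<h/2$ of a corner, which must then be a vertex of $S$. □

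**PROPOSITION 1.** *On $\Omega$, the decomposition (1) satisfies $cnI\le N^*\le N+3\le CnI$.*

*Proof.* The lower bound follows from Lemmas 1(d) and 2.

User $j$ contributes at most $Ch^2(1+1/(h+|y-a^j|))$ to the left side of (3). On $\Omega$,
$$\sum_j\frac1{h+|y-a^j|}=\int_0^\infty\frac{\#\{j:|y-a^j|\le t\}}{(h+t)^2}\,dt\le C\Big(n+\frac{\sqrt n}h\Big).$$
For $h\ge h_0$ we have $\sqrt n/h\le\sqrt{3BKn}$. So the curvature is at most $K=Cn$ for a large enough $C$. By Lemma 3 and (2), it remains to bound the number of exceptional triangles by a constant.

If $|\lambda|\le\lambda_0$, a small $c_1$ makes $h_1\le h_0$, and there are none.

Let $\lambda\le-\lambda_0$, and let $S$ be exceptional with corner $v$. By (3), $|\nabla G_S-\nabla G(v)|\le CKh$. Take a piece of $L$ that is active at a point $x\in S$, and subtract from it the tangent plane of $H$ at $v$. The difference is at least $-2Kh^2$ at $x$, and at most $4Kh^2$ within distance $h$ of $x$. Its gradient therefore has norm at most $6Kh$.

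Since $Kh\le2c_1|k|$, Lemma 1(c) shows that $G_S-L$ decreases strictly along rays from $v$ when $c_1$ is small. Thus $x(S)=v$. If the parent of $S$ were also exceptional, $L$ would already support $H$ at $v$. Then $\alpha(S)=F(v)$, and $S$ would not be bisected. So each corner accounts for at most two exceptional triangles. □

## 4. The Set of Nearly Optimal Locations

Put
$$r_T=2^{-T-5},\qquad\Lambda_T=1+|\lambda|+\sqrt T,\qquad\eta_T=\Lambda_Tr_T^2,\qquad E_T=\{x\in M:\gamma(x)\le\eta_T\}.$$
We shall see that at an interior optimum, $E_T$ behaves like a disc of radius $r_T$.

The sequence $\eta_T$ decreases, and $\eta_{T+1}\ge\eta_T/4$. Let $T_\varepsilon$ be the largest $T\ge0$ with $\eta_T\ge\varepsilon/\sqrt n$, or $0$ if there is none. By (A3),
$$c\ell\le1+T_\varepsilon\le C\ell\le C\log n,\qquad r_{T_\varepsilon}\ge cn^{-1/2}.\tag{5}$$

Fix $T\le T_\varepsilon$ and $x\in M$; almost surely $x$ is not a user. Call a user *near* if it lies within $1/4$ of $x$. Divide that disc into
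$$D_0=\{\tfrac1{16}<|a-x|\le\tfrac14\},\quad D_l=\{2r_l<|a-x|\le4r_l\}\ \ (1\le l\le T),\quad D_{T+1}=\{|a-x|\le2r_T\}.$$

By the *Poisson law* we mean the law under which the near attracting and near repelling users form independent marked Poisson processes, with their true mean measures. The true law of the near users has bounded density with respect to it. Indeed, let $p\le\pi/16$ be the area of the disc within $M$. For a group of $n'$ users of which $i$ are near, the density is
$$\frac{\mathbb P\{\mathrm{Poi}(n'(1-p))=n'-i\}}{\mathbb P\{\mathrm{Poi}(n')=n'\}},$$
and this is bounded by Stirling's formula.

**LEMMA 4.** *For $0\le l\le T+1$ there are symmetric matrices $X_l$ and numbers $Z_l\ge|X_l|$, determined by the users in $D_l$, with the following properties. Put*
$$A_i=\sum_{l\le i}X_l,\qquad\xi_i=\sum_l2^{-|i-l|/2}Z_l,\qquad b=C(1+|\lambda|),$$
*with $C\ge1$ sufficiently large.*

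*(a) On $\Omega$, for $0\le i\le T$ and $|z|\le r_i$,*
$$\big|Y(x+z)-Y(x)-\langle\nabla Y(x),z\rangle-\tfrac12z^TA_iz\big|\le r_i^2(b+\xi_i).\tag{6}$$

*(b) Under the Poisson law the pairs $(X_l,Z_l)$ are independent, and $\|Z_l\|_p\le C_p$ for every $p$. For $1\le l\le T$ and every unit vector $e$,*
$$\mathbb EX_l=0,\qquad\mathbb E\det X_l=0,\qquad\mathbb E(e^TX_le)^2\ge c.\tag{7}$$

*Proof.* Let $W_l(y)$ be $n^{-1/2}\sum_{a^j\in D_l}\sigma_jw_j\kappa(y-a^j)$ minus its mean. For $|y-x|\le r_0$,
$$Y(y)-\sum_lW_l(y)=n^{-1/2}\sum_j\sigma_jf_j(y)+\lambda\,\mathbb Ew_1\int_M\kappa(y-a)\,da .$$
On $\Omega$, the Hessian of the right side has norm at most $b$.

Put $X_l=\nabla^2W_l(x)$ for $l\le T$, and $X_{T+1}=0$. For $0\le i\le T$, define
$$R_{il}=r_i^{-2}\sup_{|z|\le r_i}\big|W_l(x+z)-W_l(x)-\langle\nabla W_l(x),z\rangle-\tfrac12\mathbf 1_{l\le i}\,z^TX_lz\big| .$$
Then (6) holds with $Z_l=|X_l|+\sum_i2^{|i-l|/2}R_{il}$.

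Under the Poisson law, independence is clear. The mean number of users in $D_l$ is of order $nr_l^2\ge c$. By Rosenthal's inequality, a centred sum over $D_l$ of terms bounded by $\beta/\sqrt n$ has $L^p$ norm at most $C_p\beta r_l$. Taking $\beta=C/r_l$ bounds $\|X_l\|_p$.

Apply the same estimate to the $z$-gradient of the remainder in $R_{il}$. We may take $\beta=Cr_i^2/r_l^2$ if $l\le i$, and $\beta=C$ if $l>i$. Morrey's inequality says that for $p>2$, a function vanishing at the centre of a disc of radius $r$ is bounded there by $C_pr$ times the $L^p$ average of its gradient. It gives $\|R_{il}\|_p\le C_p2^{-|i-l|}$, and so $\|Z_l\|_p\le C_p$.

For $1\le l\le T$ and any quadratic form $\mathcal Q$ on matrices, the covariance formula for Poisson sums gives
$$\mathbb E\mathcal Q(X_l)=\mathbb Ew_1^2\int_{D_l\cap M}\mathcal Q\Big(\frac{\mathrm{Id}-uu^T}{|x-a|}\Big)da,\qquad u=\frac{x-a}{|x-a|}.$$
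For $\mathcal Q=\det$ the integrand vanishes, since the matrix has rank one. For $\mathcal Q(X)=(e^TXe)^2$ the integral is at least $c$, since $M$ contains a quarter of the annulus $D_l$. □

Define the local curvature
$$\Theta=\Theta(x)=b+\sqrt T+|A_T|+\xi_T\ \ge\ \Lambda_T .$$
By (6), on $\Omega$,
$$|Y(x+z)-Y(x)-\langle\nabla Y(x),z\rangle|\le r_T^2\Theta\qquad(|z|\le r_T).\tag{8}$$

**LEMMA 5.** *Fix a constant $C_1$. Let $\mathcal B_s$ be the event that $A_i+C_1(b+\xi_i)\mathrm{Id}\succeq0$ for all $i$ with $s\le i\le T/2$. Then*
$$\mathbb E\Theta^4\le C\Lambda_T^4,\qquad\mathbb E[\Theta^4;\mathcal B_s]\le C(1+s)^4b^2\Lambda_T^2 .$$

The proof is in the Appendix. The gain of $b^2/\Lambda_T^2$ in the second bound is what makes the logarithmic factors below sharp.

**LEMMA 6.** *Condition on the near users, and suppose that there are at most $n/2$ of them, as there are on $\Omega$. For $t_1,t_2\ge cn^{-1/2}$, the conditional probability that $|\partial_\nu Y(x)|\le t_\nu$ for $\nu=1,2$ is at most $C\min(1,t_1)\min(1,t_2)$.*

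*Proof.* The other users contribute independent bounded vectors $\pm\varphi_j'(|x-a^j|)u_j$ to $\sqrt n\,\nabla Y(x)$. Their covariance is at least $c\,\mathrm{Id}$. Indeed, for a unit vector $e$, the conditional mean $\varphi'(|x-a|)\langle e,u\rangle$ is not constant in $a$ on $M\cap\{|a-x|>1/4\}$, and compactness makes the bound uniform in $x$ and $e$.

Hence the conditional characteristic function $\psi$ of $\nabla Y(x)$ satisfies $|\psi(\zeta)|\le e^{-c|\zeta|^2}$ for $|\zeta|\le c\sqrt n$. Esseen's inequality [10] bounds the probability by $Ct_1t_2\int_{|\zeta_\nu|\le1/t_\nu}|\psi|$. Enlarging the $t_\nu$ by a constant factor if necessary gives the result. □

Divide the interior of $M$ into the layers $M_0=\{\rho\ge r_0\}$ and $M_s=\{r_s\le\rho<r_{s-1}\}$ for $s\ge1$. Put $\omega_s=(1+s)^42^{-s}$. For $s<T$, let
$$O_{s,T}=\sup\{\eta_T+\gamma(y+z):\ y\in E_T\cap M_s,\ |z|\le r_T/2\},$$
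with $O_{s,T}=0$ if $E_T\cap M_s$ is empty.

**PROPOSITION 2.** *Let $\lambda\ge-\lambda_0$ and $T\le T_\varepsilon$. Then*

*(a) $\mathbb E[\mathrm{area}(E_T\cap M_s);\Omega]\le C\omega_sr_T^2$ for $s\le T$;*

*(b) $\mathbb E[\mathrm{area}(E_T\cap\{\rho<r_T\});\Omega]\le C\omega_Tr_T^2$;*

*(c) $\mathbb E[O_{s,T};\Omega]\le C\omega_s\eta_T$ for $s<T$.*

*Proof.* Write $r=r_T$ and $\Lambda=\Lambda_T$, and work on $\Omega$. Call $x$ a *candidate* if $\gamma(x)\le6r^2\Theta(x)$. Every point of $E_T$ is a candidate. At a candidate, moving along the axes in (8) gives
$$|\partial_\nu Y(x)|\le\frac{7r^2\Theta}{\min(r,\rho_\nu(x))}.\tag{9}$$

Let $x\in M_s$ be a candidate, with $s\le T$. For $s\le i\le T/2$ and a unit vector $e$, both points $x\pm r_ie$ lie in $M$. Adding the two instances of (6) gives
$$e^TA_ie\ge-2(b+\xi_i)-12\cdot2^{-T}\Theta .$$
Since $\Theta\le b+\sqrt T+2\sum_lZ_l$, we have $2^{-T}\Theta\le C(b+\xi_i)$. So $\mathcal B_s$ holds for an absolute constant $C_1$.

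Now split according to $\theta\le\Theta<2\theta$, where $\theta=\Lambda,2\Lambda,4\Lambda,\dots$. By (9), $|\nabla Y(x)|\le Cr\theta$. By Lemma 1(a), $x$ then lies within $C(1+r\theta)/b$ of $o$. This deterministic disc meets $M_s$ in area at most $C2^{-s}(1+r\theta)^2/b^2$, because for $s\ge1$ it misses $M_s$ unless its radius exceeds $1/4$.

The variable $\Theta$ and the event $\mathcal B_s$ depend only on the near users. For fixed $x$, Lemmas 6 and 5 therefore bound the probability of this case by
$$C\min(1,r\theta)^2\,\mathbb P(\mathcal B_s,\ \Theta\ge\theta)\le C\min(1,r\theta)^2(1+s)^4b^2\Lambda^2\theta^{-4}.$$
Multiply by the area and by $2\theta/\Lambda$, use $(1+t)\min(1,t)\le2t$, and sum over $\theta$. We obtain
$$\mathbb E\Big[\int_{M_s}\mathbf 1\{x\text{ is a candidate}\}\frac{\Theta(x)}\Lambda\,dx;\ \Omega\Big]\le C\omega_sr^2\sum_\theta\frac\Lambda\theta\le C\omega_sr^2.\tag{10}$$
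This proves (a).

For (c), let $y\in E_T\cap M_s$, and let $x$ be any point within $r/2$ of $y$ that is not a user. For $|z|\le r/2$, the points $y\pm z$ lie in $M$ and within $r$ of $x$. By (8) at $x$,
$$\gamma(y+z)\le\gamma(y+z)+\gamma(y-z)\le2\gamma(y)+4r^2\Theta(x)\le6r^2\Theta(x).$$
Thus $x$ is a candidate, and $\eta_T+\gamma(y+z)\le7r^2\Theta(x)$. Average over $x$ in this disc, which lies in $M_s$ and its adjacent layers. Then (10) gives (c).

For (b), first let $\lambda\ge\lambda_0$. By Lemma 1(b) the set is empty once $T$ exceeds a constant, and for smaller $T$ the claim is trivial.

If $|\lambda|\le\lambda_0$, then (9) and Lemma 6 bound the probability that $\Omega$ holds and $x$ is a candidate by
$$C\sum_\theta\mathbb P(\Theta\ge\theta)\prod_{\nu=1}^2\min\Big(1,\frac{r^2\theta}{\min(r,\rho_\nu)}\Big).$$
A factor of the product has integral at most $C(1+T)r^2\theta$ over $\{\rho_\nu<r\}$, and at most $Cr\theta$ over $[0,1]$. The expected area is therefore at most $C(1+T)r^3\Lambda^2\le C\omega_Tr^2$. □

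## 5. Complexity

**THEOREM 1.** *Assume (A1)–(A3) and use the decomposition (1). For every $\delta>0$ there are constants $c,C,\lambda_0,n_0$ and $d\in(0,1/4)$, depending only on $\delta$, $B$ and the law of $q_j$, with the following property. Define*
$$\Psi=\begin{cases}\dfrac{n\ell}{|k|+\sqrt{n\ell}}&\text{if some optimum is at distance at least $d$ from }\partial M,\\[3mm]\dfrac n{|k|+\sqrt n}&\text{otherwise.}\end{cases}$$
*For $n\ge n_0$, with probability at least $1-\delta$,*
$$c\Psi\le N^*\le N+3\le C\Psi .$$
*On the same event, every optimum is a corner if $k\le-\lambda_0\sqrt n$. If $k\ge\lambda_0\sqrt n$, the first case holds and every optimum is within $C\sqrt n/k$ of the centre.*

*Proof.* The statements on location are in Lemma 1. By Proposition 1 it suffices to show that $nI$ has order $\Psi$. If $\lambda\le-\lambda_0$, this follows from (2) and Lemma 1(c), since $1/|x-v|$ is integrable in the plane.

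Let $\lambda\ge-\lambda_0$. We remove from $\Omega$ five events, each of probability at most $\delta/10$.

*General upper bound.* By the definition of $T_\varepsilon$ and the inequality $\eta_{T+1}\ge\eta_T/4$,
$$\sqrt n\,I=\int_M\frac{dx}{\gamma+\varepsilon/\sqrt n}\le\frac1{\eta_0}+4\sum_{T\le T_\varepsilon}\frac{\mathrm{area}(E_T)}{\eta_T}.\tag{11}$$
By Proposition 2(a,b) and (5), the expectation of the right side on $\Omega$ is at most
$$C\sum_{T\le T_\varepsilon}\Lambda_T^{-1}\le\frac{C\ell}{|\lambda|+\sqrt\ell}.$$
Markov's inequality gives
$$nI\le\frac{Cn\ell}{|k|+\sqrt{n\ell}}.\tag{12}$$

*Choice of $d$.* If $E_{s+1}$ meets $M_s$, then $O_{s,s+1}\ge\eta_{s+1}$. For $s<T_\varepsilon$, Proposition 2(c) shows that this happens on $\Omega$ with probability at most $C\omega_s$. So for a large constant $s_*$ we may assume that
$$E_{s+1}\cap M_s=\emptyset\qquad(s_*<s<T_\varepsilon).\tag{13}$$
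Put $d=r_{s_*}/2$.

*First case.* Let $x^*$ be optimal, with $\rho(x^*)\ge d$. Let $\mathcal T=\{T:s_*+2\le T\le T_\varepsilon\}$ and $O_T=\sum_{s\le s_*+1}O_{s,T}$. By Proposition 2(c) and Markov's inequality, we may assume $\sum_{\mathcal T}O_T/\eta_T\le C|\mathcal T|$.

For $T\in\mathcal T$ we have $\gamma+\varepsilon/\sqrt n\le O_T$ on the annulus $r_T/4<|x-x^*|\le r_T/2$. These annuli are disjoint and lie in $M$. By the Cauchy–Schwarz inequality,
$$\sqrt n\,I\ge c\sum_{\mathcal T}\frac{r_T^2}{O_T}\ge\frac c{\Lambda_{T_\varepsilon}}\sum_{\mathcal T}\frac{\eta_T}{O_T}\ge\frac{c|\mathcal T|}{\Lambda_{T_\varepsilon}} .$$
Also $\sqrt n\,I\ge c/\Lambda_{T_\varepsilon}$ by (2). Since $1+|\mathcal T|\ge c\ell$, these two bounds together match (12).

*Second case.* Here $|\lambda|\le\lambda_0$, and (2) is the required lower bound. We claim that for a large constant $T_*>s_*$, the set $E_{T_*}$ has diameter less than $d$ with probability at least $1-\delta/10$.

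Along any sequence with $n\to\infty$ and $\lambda$ convergent, $Y$ converges weakly in $C(M)$ to a Gaussian process. Tightness follows from Lemma 1(a), which holds for every $\delta$, and the finite-dimensional limits from the central limit theorem. The increments of the limit have positive variance, because $\varphi(|x-a|)-\varphi(|y-a|)$ is not constant in $a$ when $x\ne y$. A continuous Gaussian process with this property almost surely has a unique minimizer [14, Lemma 2.6].

The functions whose set of $\eta$-minimizers has diameter at least $d$ form a closed subset of $C(M)$. As $\eta\downarrow0$, these sets decrease to a null set of the limit law. The claim follows from the portmanteau theorem and a subsequence argument.

If no optimum has $\rho\ge d$, the claim gives $E_T\subset\{\rho<r_{s_*}\}$ for $T_*\le T\le T_\varepsilon$. Then (13) gives $E_T\subset M_T\cup\{\rho<r_T\}$. By Proposition 2(a,b),
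$$\mathbb E\Big[\sum_{T\le T_\varepsilon}\frac{\mathrm{area}\big(E_T\cap(M_T\cup\{\rho<r_T\})\big)}{\eta_T};\ \Omega\Big]\le C\sum_T\omega_T\le C .$$
The terms of (11) with $T<T_*$ are bounded. A last use of Markov's inequality gives $nI\le C\sqrt n$. □

Inside the window both cases occur, with probabilities bounded below independently of $\delta$.

**THEOREM 2.** *Assume (A1) and (A2). Fix $\lambda_1$, and let $U$ be either $\partial M$ or a nonempty open subset of $M$. There is $p>0$ such that, for large $n$ and $|k|\le\lambda_1\sqrt n$, all optima lie in $U$ with probability at least $p$.*

*Proof.* The function $\varphi$ is concave and strictly increasing on $[0,3]$, with $\varphi(0)=0$. Hence $m(x)<\varphi(|x-y|)+m(y)$ for $x\ne y$, so $y$ is the unique minimizer of $\varphi(|\cdot-y|)-m$ on $M$.

Let $D\subset M$ be a small rectangle containing $y$, and let $m_D(x)$ be the average of $\varphi(|x-a|)$ over $a\in D$. If $D$ is small enough, then outside a prescribed neighbourhood of $y$, the function $m_D-m$ exceeds its value at $y$ by a positive constant.

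Change the density of the attracting users to $1+\beta n^{-1/2}(\mathbf 1_D/\mathrm{area}(D)-1)$. The likelihood ratio has second moment at most $\exp(\beta^2/\mathrm{area}(D))$, and the mean of $Y$ becomes
$$\lambda m+\beta\frac{n^+}n(m_D-m).$$
For large $n$ the new density is at most $2$. As in Lemma 1(a), with probability at least $1/2$ the gradient $\nabla Y$ is then uniformly within a constant of its mean, and this constant does not depend on $\beta$.

For a large fixed $\beta$, all optima therefore lie in the prescribed neighbourhood with probability at least $1/2$ under the new law. By Cauchy–Schwarz, they do so with probability at least $\frac14\exp(-\beta^2/\mathrm{area}(D))$ under the original law.

For $U=\partial M$, take $y=(\frac12,0)$ and $D=[\frac12-t,\frac12+t]\times[0,t^2]$. Then $\partial_2m_D\ge-Ct\log(1/t)$ on $M$, while $-\partial_2m\ge c$ for $x_2\le1/4$. For small $t$ and large $\beta$, the same event also gives $\partial_2Y>0$ for $x_2\le1/4$. This forces the optima onto the side $x_2=0$. □

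**Consequence.** Fix $\varepsilon$ and let $n\to\infty$ with $n^-/n$ fixed and positive. The count has order $\log n$ if $n^-/n<1/2$, and is bounded if $n^-/n>1/2$. At $n^-/n=1/2$ it has order $\sqrt{n\log n}$ or $\sqrt n$, each with probability bounded away from zero.

## 6. Comparison with Computational Experience

Apart from logarithms, Theorem 1 predicts that $Nk/n$ is stable when attraction dominates, and that $N/\sqrt n$ is stable at balance. Table 6.1 rescales the mean iteration counts $\bar N$ reported in Tables 6.1 and 6.2 of [15]. No new experiments were made.

*Table 6.1. Rescaled counts from [15]. The percentages are values of $n^-/n$.*

| $n$ | $\bar Nk/n$, 10% | $\bar Nk/n$, 20% | $\bar Nk/n$, 30% | $\bar Nk/n$, 40% | $\bar N/\sqrt n$, 50% |
|---|---|---|---|---|---|
| 100 | 45.8 | 46.6 | 45.0 | 36.0 | 16.6 |
| 200 | 44.5 | 48.7 | 42.7 | 37.7 | 17.3 |
| 500 | 45.1 | 48.8 | 42.5 | 43.0 | 15.1 |
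| 1,000 | 43.8 | 47.4 | 39.6 | 42.1 | 11.6 |
| 5,000 | 44.2 | 50.1 | 42.3 | 47.0 | 8.6 |
| 10,000 | 43.6 | 53.4 | – | – | 9.7 |

The data follow the factor $n/k$ closely, and follow $\sqrt n$ to within a factor of about two. Their range is too short to test the logarithms. The algorithm of [15] also allows radial subdivisions, to which only our lower bound applies.

The optimum is described in [15] as close to the centre whenever $n^-/n\le1/2$. Theorem 1 confirms this when $k/\sqrt n\to\infty$. Theorem 2 shows that at equality it fails with probability bounded away from zero.

## 7. Extension to a Recentred Decomposition

Near balance, $G$ and $H$ both have curvature of order $n$, almost all of which cancels in $F$. Removing a common convex part is a known way to tighten d.c. bounds [5, 6]. Here the common part can be taken to be a mean, with a quadratic correction of the kind used in [3]. Put
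$$\Phi(x)=\min(n^+,n^-)\,\mathbb E\big[g_1(x)+w_1|x-a^1|\big]-C_2\sqrt n\,\log n\,|x|^2,$$
and let $\tilde G=G-\Phi$ and $\tilde H=H-\Phi$.

**THEOREM 3.** *Assume (A1)–(A3), fix $\delta>0$, and let $C_2$ be a sufficiently large constant. For large $n$, with probability at least $1-2\delta$, the functions $\tilde G$ and $\tilde H$ are convex on $M'$, and the algorithm applied to $F=\tilde G-\tilde H$ stops within $C\log^2n$ iterations.*

*Proof.* Let $P(z)=\nabla^2|z|$. Obtain $P_n(z)$ by multiplying $P(z)$ by a factor that rises linearly from $0$ to $1$ as $|z|$ goes from $n^{-1/2}$ to $2n^{-1/2}$. The matrices $w_jP_n(x-a^j)$ are bounded by $C\sqrt n$, are $Cn$-Lipschitz in $x$, and have second moments at most $C\log n$. Their means differ from those of $w_jP(x-a^j)$ by $O(n^{-1/2})$.

Apply Bernstein's inequality on a grid of mesh $n^{-2}$. With probability $1-o(1)$, the sums of these matrices over $J_1$ and over $J_2$ are uniformly within $C\sqrt n\log n$ of their means. Likewise, every disc of radius $3n^{-1/2}$ contains at most $C\log n$ users.

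Since $P\succeq P_n$, these bounds and $\Omega$ make $\tilde G$ and $\tilde H$ convex when $C_2$ is large. With $P$ replaced by $P_n$, their Hessians have norm at most $C(|k|+\sqrt n\log n)$.

Along a segment of length at most $h$, the difference $P-P_n$ involves at most $C(1+h\sqrt n)\log n$ users. Each of them contributes at most $2Bh$ to the left side of (3). It follows that the curvature is at most
$$K=C(|k|+\sqrt n\log n),$$
since the corresponding $h_0$ is at least $cK^{-1/2}$ and $\log n=o(\sqrt K)$.

By Lemma 3 and (12), which also holds for $\lambda\le-\lambda_0$, the nonexceptional triangles number at most
$$CKI\le C(\ell+\sqrt\ell\log n)\le C\log^{3/2}n .$$
Only $O(\log n)$ generations have $h>h_0$. If $|\lambda|\ge\lambda_0$, Lemma 3 allows $O(1)$ exceptional triangles in each.

Let $|\lambda|\le\lambda_0$. In the generation of diameter $h$, the exceptional triangles belong to a fixed family of $O(1/h)$ triangles along $\partial M$. Except for $O(1)$ of them near the corners, the point $y=x(S)$ can be moved by $\pm he$ within $M$, where $e$ is the unit direction of the nearby side. By (4), $F(y\pm he)-F(y)\le3Kh^2$. Applying (3) at the centroid $x$ of $S$ gives $|\partial_eF(x)|\le11Kh$, that is,
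$$|\partial_eY(x)|\le Ch\log n .$$
By Lemma 6, this occurs on $\Omega$ with probability at most $Ch\log n$. The expected number of such triangles is thus $O(\log n)$ in each generation. Markov's inequality completes the proof. □

## 8. Concluding Remarks

For the uniform model with smooth attraction functions, the peak seen in [15] is caused by the decomposition. With the decomposition (1), plain bisection is already within a constant factor of the smallest certificate. With the recentred decomposition, the count is polylogarithmic.

The bounds hold in probability, and their constants are not explicit. The recentred decomposition requires the law of the users, and its convexity is guaranteed only with high probability. The limited distance and conditional problems of [15] violate (A2), and their average-case complexity is not determined here.

## Appendix: A Random Walk in the Semidefinite Cone

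The results of [8] concern identically distributed steps and a fixed cone. We need a moving boundary and steps with varying laws, so we give a direct proof.

**LEMMA 7.** *Let $X_1,X_2,\dots$ be independent symmetric $2\times2$ matrices that satisfy (7) and have uniformly bounded fourth moments. Let $A_i=X_1+\dots+X_i$ and $\beta\ge1$. Let $\tau$ be the first $i$ for which $A_i+(\beta+i^{1/4})\mathrm{Id}\not\succeq0$. Then for $t\ge1$,*
$$\mathbb P(\tau>t)\le C\beta^2/t,\qquad\mathbb E[|A_t|^4;\tau>t]\le C\beta^2t .$$

*Proof.* Let $R\ge1$ be a constant to be chosen; until then, $C$ does not depend on $R$. Put $t_0=\lceil R^4\beta^2\rceil$, $t_\nu=4^\nu t_0$, and
$$P_\nu=A_{t_\nu}+(\beta+t_{\nu+1}^{1/4})\mathrm{Id},\qquad p_\nu=\mathbb P(\tau>t_\nu),\qquad\Delta_\nu=\mathbb E[\det P_\nu;\tau>t_\nu].$$

Condition on the first $t=t_\nu$ steps, with $\tau>t$, so that $P_\nu\succeq0$. Survival until $4t$ requires
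$$P(i):=P_\nu+A_i-A_t\succeq0\qquad(t\le i\le4t).$$
Let $X^*$ be the largest $|X_i|$ in this block. Then $\|X^*\|_4\le Ct^{1/4}$, and Doob's inequality gives $\|\max_i|P(i)|\|_2\le|P_\nu|+C\sqrt t$.

By (7), $\det P(i)$ is a martingale. At the first exit from the cone, the smallest eigenvalue is at least $-X^*$, so the determinant is at least $-X^*\max_i|P(i)|$. By optional stopping,
$$\mathbb E[\det P(4t);\text{ no exit}]\le\det P_\nu+Ct^{1/4}(|P_\nu|+\sqrt t).$$
Passing from $P(4t)$ to $P_{\nu+1}$ adds at most $Ct^{1/4}\mathrm{Id}$, which produces an error of the same form. Hence
$$\Delta_{\nu+1}\le\Delta_\nu+Ct_\nu^{1/4}\,\mathbb E\big[|P_\nu|+\sqrt{t_\nu};\ \tau>t_\nu\big].\tag{14}$$

Next let $\mu\le\sqrt{\det P_\nu}$ be the smallest eigenvalue of $P_\nu$, with unit eigenvector $e$, and put $\zeta_i=e^T(A_i-A_t)e$. Survival requires the event $\mathcal S$ that $\mu+\zeta_i\ge0$ throughout the block. Optional stopping gives
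$$\mathbb E[\zeta_{4t}^+;\mathcal S]\le\mathbb E[\mu+\zeta_{4t};\mathcal S]\le\mu+\mathbb EX^*.$$
Both $\zeta_{4t}^+$ and $\mathbf 1_{\mathcal S}$ are increasing functions of independent scalar steps. By Harris's correlation inequality, the left side is at least $\mathbb P(\mathcal S)\,\mathbb E\zeta_{4t}^+$. The second and fourth moments give $\mathbb E\zeta_{4t}^+\ge c\sqrt t$. Removing the conditioning and using Cauchy–Schwarz, we get
$$p_{\nu+1}\le C\sqrt{p_\nu\Delta_\nu/t_\nu}+Ct_\nu^{-1/4}p_\nu.\tag{15}$$

We prove by induction that $t_\nu p_\nu\le Rt_0$. This is clear for $\nu=0$; assume it up to $\nu$. Each block is independent of the past, so Minkowski's inequality gives
$$\big\|A_{t_\nu}\mathbf 1_{\tau>t_\nu}\big\|_4\le C\sqrt{t_0}+C\sum_{l<\nu}\sqrt{t_l}\,p_l^{1/4}\le C(Rt_0t_\nu)^{1/4}.\tag{16}$$
By Hölder's inequality, the expectation in (14) is at most $CRt_0/\sqrt{t_\nu}$, and likewise for earlier indices. Since $\Delta_0\le Ct_0$ and $t_0^{1/4}\ge R$, summing (14) gives $\Delta_\nu\le Ct_0$. Then (15) yields
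$$t_{\nu+1}p_{\nu+1}\le C(\sqrt R+1)t_0\le Rt_0$$
for a sufficiently large $R$. This completes the induction.

For $t_\nu\le t<t_{\nu+1}$, the assertions follow from this bound and from (16) with one more partial block. For $t<t_0$ they follow from $t\le C\beta^2$ and $\mathbb E|A_t|^4\le Ct^2$. □

*Proof of Lemma 5.* It suffices to work under the Poisson law. Lemma 4(b) gives $\|\Theta\|_p\le C_p\Lambda_T$ for every $p$. This proves the first bound. It also proves the second when $T<8$ or $s>T/4$, because $\Lambda_T^2\le C(1+T)b^2$.

Otherwise, let $l_*$ be the largest index $l>s$ with $Z_l>l^{1/8}$, or $l_*=s$ if there is none. The probability $\mathbb P(Z_l>l^{1/8})$ decays faster than any power of $l$. So by Cauchy–Schwarz,
$$\mathbb E[\Theta^4;\ l_*>T/4]\le C\Lambda_T^4/T\le Cb^2\Lambda_T^2 .$$

Fix $l$ with $s\le l\le T/4$. Put $V_l=Z_0+\dots+Z_l$, $\beta=C(b+l+V_l)$ and $t=\lfloor T/2\rfloor-l\ge T/8$. On $\{l_*=l\}$ we have $|A_l|\le V_l$, and $\xi_i\le V_l+Ci^{1/8}$ for $i>l$. So on $\mathcal B_s\cap\{l_*=l\}$, the walk $A_{l+i}-A_l$ satisfies $\tau>t$ in the sense of Lemma 7, and
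$$\Theta\le C(\beta+\sqrt T)+|A_{l+t}-A_l|+|A_T-A_{l+t}| .$$
The last term is independent of the earlier steps and has $L^4$ norm at most $C\sqrt T$.

Condition on the pairs with index at most $l$, and apply Lemma 7. The conditional expectation of $\Theta^4$ on $\mathcal B_s\cap\{l_*=l\}$ is at most
$$C(\beta^4+T^2)\min(1,\beta^2/T)+C\beta^2T\le C(1+l+V_l)^4b^2\Lambda_T^2 .$$
For $l>s$ it is zero unless $Z_l>l^{1/8}$. Therefore
$$\mathbb E[\Theta^4;\mathcal B_s]\le Cb^2\Lambda_T^2\Big((1+s)^4+\sum_{l>s}(1+l)^4\,\mathbb P(Z_l>l^{1/8})^{1/2}\Big),$$
and the sum is bounded by a constant. □
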